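# On the Capacity of the Weak Gaussian Interference Channel to Within a Vanishing Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real two-user Gaussian interference channel (GIC), and let $\eta^2$ be the ratio of its larger INR to its smaller SNR. For small $\eta$, the sum capacity is determined in closed form up to an error $O(\eta)$, uniformly in the powers and without any symmetry assumption. The formula covers the two transitions of the "W" curve, and Gaussian Han–Kobayashi coding with time-sharing attains it up to the same error. The entire capacity region is determined up to a vanishing gap if, in addition, each product $a_{12}a_{21}P_i$ tends to zero or to infinity. At every SNR, time division is shown to achieve the sum capacity exactly on an explicit curve of weak cross-link gains. For symmetric channels with vanishing gain, these results give the constant term of the excess rate over the corner points, and they locate its valley and its peak. The converse rests on a new sharp entropy inequality. It also shows that a white Gaussian input loses at most $0.2654$ bit per dimension on any additive-noise channel with finite noise variance and entropy, in place of the half bit of Zamir and Erez.

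## 1. Introduction

The real two-user GIC in standard form is given by
$$Y_i=X_i+\sqrt{a_j}\,X_j+Z_i,\qquad \{i,j\}=\{1,2\}.\tag{1}$$
The noises are independent and standard Gaussian, and input $i$ has average power at most $P_i>0$. The gain $a_i$ belongs to the cross link that leaves transmitter $i$, so $a_1=a_{21}$ and $a_2=a_{12}$ in the customary notation. All channels in this paper are *weak*: $0<a_1,a_2<1$. The SNRs are $P_i$ and the INRs are $I_i=a_iP_i$. The channel is *symmetric* if $a_1=a_2=a$ and $P_1=P_2=P$. Logarithms are natural, $j$ always denotes the index other than $i$, and $C_{\rm sum}$ denotes the sum capacity.

Sason [1] studied the corner points of the capacity region and introduced the *excess rate* $\Delta$, by which $C_{\rm sum}$ exceeds the larger total rate at a corner point. For a symmetric channel with $a=P^{\alpha-1}$ and $0\le\alpha<1$, he proved that
$$\Delta=\delta(\alpha)\log P+o(\log P),\qquad \delta(\alpha)=\min\Big\{\Big|\frac12-\alpha\Big|,\ \frac{1-\alpha}2\Big\}.\tag{2}$$
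Thus $\Delta$ has a valley near $a=P^{-1/2}$ and a peak near $a=P^{-1/3}$. Polyanskiy and Wu [2] later determined the corner points, so the remaining uncertainty in $\Delta$ lies in the sum capacity. This leads to two questions.

**Question 1.** What is the constant term of the sum capacity, and do Gaussian codebooks achieve it?

**Question 2.** Which weak interference is the worst, and what is the sum capacity there?

### A. On the known bounds

Etkin, Tse and Wang [3] showed that Han–Kobayashi (HK) coding [4] with Gaussian codebooks is within half a bit per user of the capacity region. For the symmetric rate, they also showed that the gap vanishes when $0<\alpha<\frac12$ or $\frac12<\alpha<\frac23$. The sum capacity is known exactly under noisy interference [5]–[7], where it equals the rate of treating interference as noise (TIN),
$$R_{\rm TIN}=\frac12\sum_{i=1}^2\log\Big(1+\frac{P_i}{1+I_j}\Big).$$

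For symmetric channels, achievable sum-rates were optimized in [8]–[10]. Nam [11] reduced the high-SNR gap to about $0.1$ bit for every fixed gain, and closed it at $a=\frac14$ and $a=\frac12$. On the other hand, a recent example [12] with $a_1=a_2=\frac12$ shows that Gaussian HK coding need not be exactly optimal, even with time-sharing.

### B. On the results of this paper

Theorem 2 answers Question 1 when both INRs are small relative to both SNRs. In the symmetric case it says that, for all sufficiently small $a$ and uniformly in $P>0$,
$$C_{\rm sum}=\log\Big(1+\frac{P}{1+aP}\Big)+\ell(a^2P)-k(a^3P)+O(\sqrt a),\tag{3}$$
where
$$\ell(x)=\begin{cases}x/e,&x\le e,\\ \log x,&x\ge e,\end{cases}\qquad
k(x)=\begin{cases}\log(1+x),&x\le1,\\ \frac12\log(4x),&x\ge1.\end{cases}$$

Theorem 3 gives a vanishing gap for the whole region outside one critical window. For symmetric channels it covers every $\alpha\in[0,1)$ except $\alpha=\frac12$.

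Theorem 4 answers Question 2 at every SNR. It exhibits weak channels whose sum capacity equals the time-division rate, which is the least value possible for the given powers.

### C. Organization of this paper

Section 2 proves the entropy inequality. Section 3 derives the two vanishing-gap theorems. Section 4 treats the worst interference and the excess rate, and Section 5 lists what remains open.

## 2. A Comparison of Arbitrary Noise with Gaussian Noise

In this section, random vectors take values in $\mathbb R^n$ and have finite second moments. The vector $Z$ has the standard Gaussian law $\gamma$ and is independent of the other variables. Write $M_2(X)=\mathbb E|X|^2$ and
$$D(X)=D(P_X\|\gamma)=-h(X)+\tfrac12M_2(X)+\tfrac n2\log2\pi,$$
with the same notation for laws. Let $\mu_r$ be the law of $X_r=\sqrt{1-r}\,X+\sqrt r\,Z$.

The convex order $V\preceq W$ means that $\mathbb E\varphi(V)\le\mathbb E\varphi(W)$ for every convex $\varphi$. By Strassen's theorem [13], integrable vectors satisfy it if and only if they can be coupled with $\mathbb E[W|V]=V$.

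**Theorem 1.** *Let $0\le r<\tau<t<1$ satisfy*
$$\log t+\frac rt-r=\log\tau+1-\tau.\tag{4}$$
*If $X_r\preceq W$, then*
$$D(X_\tau)\le D(W)+\frac12\Big(\frac1t-1\Big)\big(M_2(W)-M_2(X_r)\big).\tag{5}$$

Equality holds when $X=0$ and $W\sim N(0,tI)$. It also holds when $X$ and $W$ have law $\gamma$. These two cases will correspond to the two slots of time division.

The proof minimizes the right side of (5) over $W$ and follows the minimum along the curve (4). It uses a decomposition of a martingale coupling into convex cells, an idea familiar from martingale transport [14]. The comparison of variances on these cells was suggested by the Gaussian (B)-theorem [15], which is not itself needed.

We may assume that $X$ is bounded. Indeed, its conditional expectations on suitable finite $\sigma$-fields are dominated by $X$ in convex order and converge to it in $L^2$, and $D$ is lower semicontinuous.

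### A. The optimal law of $W$

For $c>0$, call $f:\mathbb R^n\to\mathbb R$ *admissible* if $\psi=f+\frac c2|x|^2$ is convex and $\int e^fd\gamma<\infty$. Define
$$\Phi(\mu,c)=\sup_{f\text{ admissible}}\Big\{\int f\,d\mu-\log\int e^f d\gamma\Big\}.$$
Jensen's inequality gives $\psi(x)\le\mathbb E\psi(x+Z)$. Hence, if $\int e^fd\gamma=1$, the Donsker–Varadhan inequality for the law of $x+Z$ gives
$$\psi(x)\le\tfrac{1+c}2|x|^2+\tfrac{cn}2.\tag{6}$$
If $\mu\preceq\nu$, then $\int\psi\,d\mu\le\int\psi\,d\nu$, and the Donsker–Varadhan inequality for $\nu$ gives
$$\Phi(\mu,c)\le D(\nu)+\tfrac c2\big(M_2(\nu)-M_2(\mu)\big).\tag{7}$$

In Lemmas 1–3, fix any $0<r<t<1$ and put $c=1/t-1$. Let $p$ be the density of $\mu=\mu_r$.

**Lemma 1.** *The supremum $\Phi(\mu,c)$ is attained by some $f=\psi-\frac c2|x|^2$ for which $\psi$ is Lipschitz and $\nu=e^f\gamma$ is a probability measure. Moreover, $\mu\preceq\nu$ and $\int\psi\,d\mu=\int\psi\,d\nu$. Every coupling $V\sim\mu$, $W\sim\nu$ with $\mathbb E[W|V]=V$ satisfies $\nabla\psi(V)=\nabla\psi(W)$ almost surely.*

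*Proof.* Take a maximizing sequence with $\int e^fd\gamma=1$ and $\int f\,d\mu\ge0$. Integrating $2\psi(x)\le\psi(0)+\psi(2x)$ against $\mu$ and using (6) bounds $\psi(0)$ from below. Since $\psi(x)\ge2\psi(0)-\psi(-x)$, we obtain $|\psi(x)|\le C(1+|x|^2)$ along the sequence. A subsequence therefore converges locally uniformly. By dominated convergence and Fatou's lemma, its limit is a normalized maximizer.

Let $\varphi$ be convex and Lipschitz. By Hölder's inequality, $(1-\varepsilon)\psi+\varepsilon\varphi$ gives an admissible competitor. Hence
$$\int(\varphi-\psi)\,d\mu\le\frac1\varepsilon\log\int e^{\varepsilon(\varphi-\psi)}d\nu\le\int\frac{e^{\varepsilon(\varphi-\psi)}-1}{\varepsilon}\,d\nu .$$
The last integral is finite at $\varepsilon=1$ and decreases to $\int(\varphi-\psi)\,d\nu$ as $\varepsilon\downarrow0$. In particular, $\varphi-\psi\in L^1(\nu)$.

The choice $\varphi=0$ gives $\int\psi\,d\nu\le\int\psi\,d\mu$. Multiplying a general $\varphi$ by a constant tending to infinity gives $\int\varphi\,d\mu\le\int\varphi\,d\nu$. Every convex function is an increasing limit of Lipschitz convex functions. Thus $\mu\preceq\nu$, and the two integrals of $\psi$ are equal.

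For a martingale coupling, it follows that $\mathbb E[\psi(W)|V]=\psi(V)$. The nonnegative variable
$$\psi(W)-\psi(V)-\nabla\psi(V)\cdot(W-V)$$
has conditional mean zero, so it vanishes. Thus $\nabla\psi(V)$ is a subgradient at $W$. Both laws have densities, so $\nabla\psi(V)=\nabla\psi(W)$ almost surely.

Finally, let $q$ be the density of $\nu$. Since $\psi$ has an affine minorant and $X$ is bounded,
$$q(x)\ge e^{-|x|^2/(2t)-C|x|-C},\qquad p(x)\le e^{-|x|^2/(2r)+C|x|+C}.$$
Hence $q>p$ outside some ball. Let $L$ bound $|\nabla\psi|$ on that ball. The set $\{|\nabla\psi|>L\}$ has the same mass under $p$ and $q$, so it is null. Therefore $\psi$ is $L$-Lipschitz. ∎

Fix such a coupling and put
$$U=\nabla\psi(V)=\nabla\psi(W),\qquad b(U)=\mathbb E[V|U]=\mathbb E[W|U].$$
For a vector field $\beta$ with $\beta(U)\in L^2$, define
$$\Lambda(\beta)=\int\beta(\nabla\psi)\cdot\nabla(p-q)\,dx
=\mathbb E\big[\beta(U)\cdot(\nabla\log p(V)-\nabla\log q(W))\big].$$
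Both scores grow at most linearly, so $\Lambda$ is continuous in the $L^2$ norm of $\beta(U)$.

**Lemma 2.** *We have $\Lambda(\mathrm{id})\ge0$ and $\Lambda(b)\ge0$.*

*Proof. Step 1.* We show that $\Lambda(\nabla g)\ge0$ whenever $g$ is smooth and uniformly convex, with bounded second and third derivatives. The choice $g=|u|^2/2$ then gives the first assertion.

For $\varepsilon>0$, consider the equation
$$\varphi-\varepsilon\operatorname{div}\big(\nabla g(\nabla\varphi)\big)=\psi\quad\text{on }\mathbb R^n.\tag{8}$$
The function $\tilde\psi=\mathbb E\psi(\cdot+\sqrt\varepsilon Z)$ satisfies $|\tilde\psi-\psi|\le L\sqrt{n\varepsilon}$ and $\|\nabla^2\tilde\psi\|\le L/\sqrt\varepsilon$. Hence $\tilde\psi\pm C\sqrt\varepsilon$ are a supersolution and a subsolution, with $C$ independent of $\varepsilon$.

On a ball, solve (8) with boundary values $\tilde\psi$ by minimizing $\int g(\nabla\varphi)+(\varphi-\psi)^2/(2\varepsilon)$. By comparison, the solution lies between these two barriers. The interior Caccioppoli and De Giorgi–Nash estimates bound $\nabla\varphi$ in a Hölder norm, and the Schauder estimate then bounds $\nabla^2\varphi$ in a Hölder norm [16, Chs. 6 and 8]. For fixed $\varepsilon$, these bounds are uniform over interior unit balls, because $\psi$ is Lipschitz. Letting the radius grow, we obtain a $C^2$ solution of (8) with bounded Hessian and $|\varphi-\psi|\le C'\sqrt\varepsilon$.

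We prove that $\varphi$ is convex by the two-point maximum principle of Korevaar [17]. The function
$$\Psi(x,y)=2\varphi\big(\tfrac{x+y}2\big)-\varphi(x)-\varphi(y)$$
is bounded above and vanishes at the origin. Let $(x,y)$ maximize $\Psi-\sigma(|x|^2+|y|^2)$, and put $z=(x+y)/2$. Then $\sigma|x|$ and $\sigma|y|$ are $O(\sqrt\sigma)$. By the first-order conditions, the gradients of $\varphi$ at $x,y,z$ differ by $O(\sqrt\sigma)$. The second-order condition for a common translation of $x$ and $y$ gives
$$2\nabla^2\varphi(z)-\nabla^2\varphi(x)-\nabla^2\varphi(y)\le4\sigma I.$$

Now write (8) as $\varphi=\psi+\varepsilon\operatorname{tr}(\nabla^2g(\nabla\varphi)\nabla^2\varphi)$ at the three points. Since $\psi$ is convex, $\nabla^2g$ is Lipschitz and $\nabla^2\varphi$ is bounded, we get $\Psi(x,y)\le O(\sqrt\sigma)$. Letting $\sigma\downarrow0$ shows that $\Psi\le0$ everywhere. Thus $\varphi$ is convex.

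Lemma 1 and an integration by parts now give
$$0\le\frac1\varepsilon\int(q-p)(\varphi-\psi)\,dx=\int\nabla g(\nabla\varphi)\cdot\nabla(p-q)\,dx.$$
A convex function at bounded distance from $\psi$ is $L$-Lipschitz. Also, $\nabla\varphi\to\nabla\psi$ almost everywhere as $\varepsilon\downarrow0$. Dominated convergence yields $\Lambda(\nabla g)\ge0$.

*Step 2.* We approximate $b$ by such gradients. Let $\psi^*$ be the Legendre transform of $\psi$. The vector $V$ lies in the closed convex set $\partial\psi^*(U)$, and therefore so does $b(U)$.

Fix $\theta>0$, and put $G=\psi^*+\frac\theta2|\cdot|^2$ and $\beta=b+\theta\,\mathrm{id}$. Then $\beta(U)\in\partial G(U)$, and so $U=\nabla G^*(\beta(U))$. The variable $G(U)$ is integrable, since $\psi^*(U)=U\cdot V-\psi(V)$.

By Brenier's theorem [18], there is a convex $g_\sigma$ such that $B_\sigma=\nabla g_\sigma(U+\sigma Z)$ has the law of $\beta(U)$ and maximizes the expected inner product with $U+\sigma Z$ among vectors of that law. Set $U_\sigma=\nabla G^*(B_\sigma)$. Then $(U_\sigma,B_\sigma)$ has the law of $(U,\beta(U))$, and maximality gives
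$$\mathbb E[B_\sigma\cdot(U+\sigma Z)]\ge\mathbb E[\beta(U)\cdot U]=\mathbb E[B_\sigma\cdot U_\sigma].$$
Since $G$ is strongly convex and $\mathbb EG(U)=\mathbb EG(U_\sigma)$,
$$\tfrac\theta2\,\mathbb E|U-U_\sigma|^2\le\mathbb E[B_\sigma\cdot(U_\sigma-U)]\le\sigma\,\mathbb E[B_\sigma\cdot Z]\longrightarrow0\qquad(\sigma\downarrow0).$$
As $U_\sigma$ and $U$ have the same law, approximating $\beta$ in $L^2$ by Lipschitz fields shows that $B_\sigma=\beta(U_\sigma)\to\beta(U)$ in $L^2$.

For large $R$, let $g_{\sigma,R}$ be the largest $R$-Lipschitz convex minorant of $g_\sigma$. Its gradient agrees almost everywhere with $\nabla g_\sigma$ on $\{|\nabla g_\sigma|\le R\}$. The function $\tilde g=\mathbb Eg_{\sigma,R}(\cdot+\sigma Z)$ is convex and smooth, with bounded derivatives. By the conditional Jensen inequality,
$$\|\nabla\tilde g(U)-\beta(U)\|_2\le\|B_\sigma-\beta(U)\|_2+2\big\|\beta(U)1_{\{|\beta(U)|>R\}}\big\|_2.$$
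Apply Step 1 to $\tilde g+\frac\theta2|\cdot|^2$, and let $\sigma\downarrow0$ and $R\to\infty$. This gives $\Lambda(b+2\theta\,\mathrm{id})\ge0$. Finally, let $\theta\downarrow0$. ∎

**Lemma 3.** *Let $\Pi=M_2(\nu)-M_2(\mu)$. Then*
$$H:=\mathbb E\big[\nabla f(V)\cdot(\nabla\log p(V)+V)\big]\ge\frac{c(1-r)}{t-r}\,\Pi.$$

*Proof.* Write $\rho=\nabla\log p(V)$ and $b=b(U)$. Put $\Sigma=\mathbb E|V-b|^2$ and $d=-\mathbb E[\rho\cdot(V-b)]$. Since $\nabla\log q(W)=U-W/t$,
$$\Lambda(\beta)=\mathbb E[\beta(U)\cdot(\rho-U+b/t)].$$
Integration by parts gives $-\mathbb E[\rho\cdot V]=n=\mathbb E[W\cdot(W/t-U)]$. Consequently,
$$d=\frac{\Pi+\Sigma}t+\Lambda(b).\tag{9}$$

The map $T(x)=x+r\nabla\log p(x)$ is monotone, because $\log p+|x|^2/(2r)$ is convex for a mixture of Gaussians with covariance $rI$. Since $\mathbb E[V-b|U]=0$,
$$0\le\mathbb E[(T(V)-T(b))\cdot(V-b)]=\Sigma-rd.$$
Together with (9) and Lemma 2, this gives $\Sigma\ge r\Pi/(t-r)$.

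Finally, $\nabla f(V)=(U-cb)-c(V-b)$ and $\rho+b=(\rho-U+b/t)+(U-cb)$. Therefore
$$\begin{aligned}H&=\Lambda(\mathrm{id})-c\Lambda(b)+\mathbb E|U-cb|^2+c(d-\Sigma)\\
&=\Lambda(\mathrm{id})+\mathbb E|U-cb|^2+c\Big(\frac\Pi t+c\Sigma\Big)\\
&\ge c\,\Pi\Big(\frac1t+\frac{cr}{t-r}\Big)=\frac{c(1-r)}{t-r}\,\Pi.\qquad∎\end{aligned}$$

### B. Proof of Theorem 1

Let $t_0=\tau e^{1-\tau}<1$. For $s\in[\tau,t_0]$, put
$$r(s)=\frac{s\log(t_0/s)}{1-s},\qquad c(s)=\frac1s-1,\qquad F(s)=\Phi(\mu_{r(s)},c(s)).$$
Condition (4) says that $t\le t_0$ and $r=r(t)$. Also $r(\tau)=\tau$, and for $\tau<s<t_0$,
$$0<r(s)<s,\qquad r'(s)=-\frac{s-r(s)}{s(1-s)},\qquad\frac{c'(s)}{c(s)}=-\frac1{s(1-s)}.$$

Fix $s\in(\tau,t_0)$, and take $f,\nu,\Pi,H$ from Lemmas 1 and 3 with parameters $(r(s),s)$. Then
$$\int f\,d\mu_{r(s)}-\int f\,d\nu=\tfrac12c(s)\Pi,$$
so equality holds in (7). For $u\ge s$ and $\lambda=c(u)/c(s)$, the function $\lambda f$ is admissible for $c(u)$. Thus
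$$F(u)\ge\lambda\int f\,d\mu_{r(u)}-\log\int e^{\lambda f}d\gamma,$$
with equality at $u=s$. The density of $\mu_r$ satisfies $\partial_rp=\operatorname{div}(\nabla p+xp)/(2(1-r))$. Differentiating the right side at $u=s$ and applying Lemma 3, we get
$$\liminf_{u\downarrow s}\frac{F(u)-F(s)}{u-s}\ge\frac1{2s(1-s)}\Big(\frac{s-r(s)}{1-r(s)}H-c(s)\Pi\Big)\ge0.\tag{10}$$

Next let $\tau<u<s\le t_0$, and let $\nu$ be any law with $\mu_{r(s)}\preceq\nu$. The Ornstein–Uhlenbeck kernel that maps $\mu_{r(s)}$ to $\mu_{r(u)}$ preserves the convex order. It increases neither $D$ nor the difference of second moments. Hence (7) gives
$$F(u)\le D(\nu)+\tfrac12c(u)\big(M_2(\nu)-M_2(\mu_{r(s)})\big).\tag{11}$$
For $s<t_0$, choosing the optimal $\nu$ shows that $\limsup_{u\uparrow s}F(u)\le F(s)$.

It follows that $F$ is nondecreasing on $(\tau,t_0)$. Indeed, for $\varepsilon>0$, the set
$$\{s\in[s_1,s_2]:F(s)\ge F(s_1)-\varepsilon(s-s_1)\}$$
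contains its supremum, and (10) forces that supremum to be $s_2$.

The function $\log(d\mu_\tau/d\gamma)$ is admissible for $c(\tau)$. Multiplying it by $c(s)/c(\tau)$ shows that $\liminf_{s\downarrow\tau}F(s)\ge D(\mu_\tau)$. Therefore $D(\mu_\tau)\le F(u)$ for all $u\in(\tau,t)$. Apply (11) with $s=t$ and $\nu$ the law of $W$, and let $u\uparrow t$. ∎

### C. Two consequences

**Corollary 1.** *(a) If $X$ and $N$ are independent and $v>0$, then*
$$h(X+N)\le h(X+\sqrt v\,Z)+\frac{\mathbb E|N-\mathbb EN|^2}{2ev}.\tag{12}$$
*(b) Let $S=X+Z$ and $m=\frac1n\mathbb E|X-\mathbb E[X|S]|^2$. If $N$ is independent of $S$ and $\mathbb E|N-\mathbb EN|^2\le n\sigma^2$, then*
$$h(S+N)\le h(S)+\tfrac n2\log\big(e+\sigma^2(1-m)\big).\tag{13}$$

*Proof.* (a) Center $N$. Apply Theorem 1 to $\varepsilon X$ and $\varepsilon(X+N)$, with $r=0$, $\tau=v\varepsilon^2$ and $t=\tau e^{1-\tau}$. This gives
$$h(X+N)\le h(\sqrt{1-\tau}\,X+\sqrt v\,Z)+\frac{\varepsilon^2}{2t}M_2(N)+O(\varepsilon^2).$$
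The entropy on the right is at most $h(X+\sqrt vZ)$ by data processing. Also, $\varepsilon^2/t\to1/(ev)$ as $\varepsilon\downarrow0$.

(b) Let $Z'$ be an independent copy of $Z$. The function $v\mapsto\exp(\frac2nh(S+\sqrt vZ'))$ is concave [19]. Its logarithmic derivative at zero is the Fisher information of $S$ divided by $n$, which equals $1-m$. Hence
$$h(S+\sqrt vZ')\le h(S)+\tfrac n2\log(1+v(1-m)).$$
Combine this with (12) for $S$ and $v=\sigma^2/e$. ∎

**Remark 1.** Regard $X$ as additive noise with finite variance and entropy, and $N$ as an input of power $v$ per dimension. By (12), replacing $N$ with a white Gaussian input of the same power loses at most $1/(2e)$ nat $\approx0.2654$ bit per dimension. Zamir and Erez [20] proved a bound of half a bit for arbitrary noise, and obtained $1/(2e)$ for colored Gaussian noise.

The constant is the best one valid in all dimensions. To approach it, let the noise be Gaussian, very weak on a fraction $1/e$ of the coordinates and very strong on the rest.

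## 3. The Capacity of a Weak GIC to Within a Vanishing Gap

Define
$$\eta^2=\frac{\max(I_1,I_2)}{\min(P_1,P_2)},\qquad\kappa_i=a_1a_2P_i,\qquad\xi_i=a_i\kappa_i,$$
and
$$K(\xi_1,\xi_2)=\min_{0<z\le1}\frac{(1+z\xi_1)(1+z\xi_2)}z=
\begin{cases}(1+\xi_1)(1+\xi_2),&\xi_1\xi_2\le1,\\(\sqrt{\xi_1}+\sqrt{\xi_2})^2,&\xi_1\xi_2\ge1.\end{cases}$$
From here on, the constants in $O(\cdot)$ are absolute.

**Theorem 2.** *There is an absolute constant $\eta_0>0$ such that every weak GIC with $\eta\le\eta_0$ satisfies*
$$C_{\rm sum}=R_{\rm TIN}+\tfrac12\big[\ell(\kappa_1)+\ell(\kappa_2)-\log K(\xi_1,\xi_2)\big]+O(\eta).\tag{14}$$
*Gaussian HK coding with at most four time slots achieves this value up to $O(\eta)$.*

**Theorem 3.** *Let $\omega=\eta+\sum_i\min(\kappa_i,1/\kappa_i)$. There are absolute constants $\omega_0,C>0$ with the following property. If $\omega\le\omega_0$ and $(R_1,R_2)$ is achievable, then Gaussian HK coding without time-sharing achieves $((R_1-C\omega)^+,(R_2-C\omega)^+)$.*

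Put $L_0=-\frac12\log(a_1a_2)$. The identities $\kappa_i=a_jI_i=I_1I_2/P_j$ and $\xi_i=\kappa_jI_i/P_j$ imply
$$a_i\le\eta^2,\qquad\kappa_i\le\eta^2\min(I_1,I_2),\qquad\xi_i\le\eta^2\min(\kappa_1,\kappa_2).\tag{15}$$

### A. An inner bound

Let user $i$ assign power $Q_i\in[0,P_i]$ to its private message. Set
$$q_i=a_iQ_i,\qquad m_i=\frac{q_i}{1+q_i},\qquad J_i=1-m_i.$$
Thus $m_i$ ranges over $[0,\bar m_i]$, where $\bar m_i=I_i/(1+I_i)$. Define
$$\begin{aligned}A_i&=\tfrac12\log(1+P_iJ_j),& B_i&=\tfrac12\log(1+P_i+I_j),\\
T_i&=\tfrac12\log\Big(J_i+\frac{m_iJ_j}{a_i}\Big),& E_i&=\tfrac12\log\frac{m_i+(a_i+\kappa_j)J_i}{a_i}.\end{aligned}$$
For Gaussian inputs, the compact HK region [21] consists of the nonnegative pairs that satisfy, for $i=1,2$,
$$\begin{gathered}R_i\le A_i,\qquad R_1+R_2\le B_j+T_i,\qquad R_1+R_2\le E_1+E_2,\\ 2R_i+R_j\le B_i+T_i+E_j.\end{gathered}\tag{16}$$

**Lemma 4.** *For every weak GIC, (16) contains a pair whose sum is at least*
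$$L_0+\tfrac12\log\frac{\kappa_1\kappa_2}{K(\xi_1,\xi_2)}$$
*for a suitable choice of $Q_1,Q_2$.*

*Proof.* Write $N_i=B_i+T_i+E_j$. We use three facts.

- $N_1+N_2$ is the sum of the three bounds on $R_1+R_2$.
- $N_i+A_j\ge(B_i+T_j)+(B_j+T_i)$, because $e^{2(A_j+E_j)}-e^{2(B_j+T_j)}=J_1J_2(P_j-Q_j)(I_i-q_i)\ge0$.
- $N_i\ge B_i+T_j$, because $e^{2(T_i+E_j)}\ge J_1J_2(1+I_i+Q_j)\ge e^{2T_j}$.

By linear programming duality, the largest sum in (16) is therefore the minimum of $A_1+A_2$ and the three bounds on $R_1+R_2$. Drop positive terms inside the logarithms, and use $I_j\xi_i=\kappa_1\kappa_2\le I_1I_2$. This minimum is then at least
$$\Gamma(q_1,q_2):=L_0+\frac12\log\frac{\kappa_1\kappa_2\min\{q_1/\xi_1,\ q_2/\xi_2,\ 1\}}{(1+q_1)(1+q_2)}.\tag{17}$$
The maximum of $\Gamma$ over $(0,\infty)^2$ occurs at $q_i=z\xi_i$ for some $z\le1$, and it equals the stated value. This choice is feasible because $\xi_i\le I_i$. ∎

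### B. An outer bound

Consider a code of length $n$, and let $S_i=\sqrt{a_i}X_i+Z_j$, so that $Y_i=X_i+S_j$. Define
$$\begin{aligned}n\hat A_i&=h(Y_i)-h(S_j),&n\hat B_i&=h(Y_i)-h(Z_i),\\
n\hat T_i&=I(X_i;Y_i)-I(X_i;S_i),&n\hat E_i&=h(Y_i)-h(S_i).\end{aligned}$$
Fano's inequality gives $R_i\le\hat A_i+o(1)$. Moreover,
$$\hat A_1+\hat A_2=\hat B_j+\hat T_i=\hat E_1+\hat E_2,\qquad2\hat A_i+\hat A_j=\hat B_i+\hat T_i+\hat E_j.\tag{18}$$

The $S_i$ are the genie signals of [3], and the use of estimation errors in interference converses goes back to work such as [22]. Here the errors play the role of the power split. For the given code, set
$$m_i=\frac{a_i}n\,\mathbb E\big|X_i-\mathbb E[X_i|S_i]\big|^2,\qquad J_i=1-m_i.$$
Linear estimation shows that $m_i\le\bar m_i$.

**Lemma 5.** *Every code for a weak GIC satisfies $\hat B_i\le B_i$ and*
$$\hat A_i\le\tfrac12\log(e+P_iJ_j),\qquad\hat T_i\le\tfrac12\log\Big(e+\frac{m_iJ_j}{a_i}\Big),\tag{19}$$
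$$2\hat E_i+\log a_i\le\min\big\{\ell(a_i+\kappa_j),\ \log(e+\kappa_jJ_i),\ \log(m_i+a_i+\kappa_j)\big\}.\tag{20}$$

*Proof.* The bound on $\hat B_i$ is the maximum-entropy bound. The bound on $\hat A_i$ is (13) with $S=S_j$ and $N=X_i$. Next,
$$n\hat T_i\le I(X_i;Y_i|S_i)=h(X_i+S_j|S_i)-h(S_j).$$
Since $S_j$ is independent of $(X_i,S_i)$, we may apply (13) conditionally on $S_i$. Jensen's inequality completes (19).

For (20), write $\sqrt{a_i}Y_i=\sqrt{a_i}X_i+N$, where $N=\sqrt{a_i}S_j$ has power at most $\sigma^2=a_i+\kappa_j$. For $v\ge1$, data processing gives
$$h(\sqrt{a_i}X_i+\sqrt vZ)\le h(S_i)+\tfrac n2\log v.$$
Thus (12) with $v=\max(1,\sigma^2/e)$ gives the first bound.

Adding independent Gaussian noise of variance $1-a_i$ shows that $h(\sqrt{a_i}Y_i)\le h(S_i+\sqrt{a_1a_2}X_j)$. Now (13) gives the second bound.

Finally,
$$n\hat E_i=h(Y_i|S_i)-h(S_i|Y_i)\le h(Y_i|S_i)-h(Z_j)\le\tfrac n2\log\Big(\frac{m_i}{a_i}+1+I_j\Big),$$
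which is the third bound. ∎

### C. Proof of Theorem 2

Write $I_{\min}=\min_iI_i$ and $\kappa_{\min}=\min_i\kappa_i$.

*Case 1: $I_{\min}\le1/\eta$.* By (15), the bracket in (14) is $O(\eta)$, and $R_{\rm TIN}$ is achievable. The third bound in (20), with $m_i\le\bar m_i$, recovers the sum-rate bound of [3]:
$$C_{\rm sum}-R_{\rm TIN}\le\frac12\sum_i\log\Big(1+\frac{I_i(1+I_j)}{1+I_j+P_i}\Big)\le\frac12\sum_i(a_i+\kappa_j)=O(\eta).$$

In the other two cases $I_{\min}>1/\eta$, and therefore $R_{\rm TIN}=L_0+O(\eta)$.

*Case 2: $I_{\min}>1/\eta$ and $\kappa_{\min}\le1/\eta$.* Here $\xi_i\le\eta$, so $\log K=O(\eta)$. Since $\ell$ is Lipschitz, the first bound in (20) gives
$$C_{\rm sum}\le L_0+\tfrac12\big(\ell(\kappa_1)+\ell(\kappa_2)\big)+O(\eta).$$

For achievability we mix TIN, time division and rate splitting, in the spirit of [8] and [9]. Put
$$\varepsilon=\frac1{\eta I_{\min}}<1,\qquad\kappa_i^+=\max(\kappa_i,e),\qquad\theta_i=(1-\varepsilon)\frac{\kappa_i}{\kappa_i^+}.$$
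Use a four-slot schedule in which user $i$ is *active* for a fraction $\theta_i$ of the time, independently of the other user. An active user has power $\kappa_i^+/(a_1a_2)$. An inactive user is silent if the other user is active, and otherwise has power $\varepsilon P_i$. The average power constraints hold, and the slots support the following sum-rates.

- If neither user is active, TIN achieves at least $L_0-\frac12\sum_i\log(1+1/(\varepsilon I_i))\ge L_0-\eta$.
- If only user $i$ is active, it achieves at least $L_0+\frac12\log\kappa_i^+$.
- If both are active, Lemma 4 gives $L_0+\frac12\log(\kappa_1^+\kappa_2^+)-O(\eta)$, because $a_i\kappa_i^+\le\xi_i+e\eta^2=O(\eta)$.

The average is at least $L_0+\frac12\sum_i\theta_i\log\kappa_i^+-O(\eta)$. Now $\theta_i\log\kappa_i^+=(1-\varepsilon)\ell(\kappa_i)$, and $\varepsilon\ell(\kappa_i)\le\varepsilon\kappa_i\le\eta$ by (15). This matches the converse.

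*Case 3: $\kappa_{\min}>1/\eta$.* Here $\ell(\kappa_i)=\log\kappa_i$, so Lemma 4 gives achievability. For the converse, put $\varepsilon=e\eta$. Then
$$ea_i+m_iJ_j\le(m_i+\varepsilon)(J_j+\varepsilon),\qquad e+\kappa_jJ_i\le\kappa_j(J_i+\varepsilon),$$
and $1+P_j+I_i\le(1+2\eta^2)P_j$. Set $q_i=(m_i+\varepsilon)/(J_i+\varepsilon)$, so that $J_i+\varepsilon=(1+2\varepsilon)/(1+q_i)$. Applying Lemma 5 to the three expressions for $\hat A_1+\hat A_2$ in (18), we obtain
$$\hat A_1+\hat A_2\le\Gamma(q_1,q_2)+O(\eta).$$
The maximum of $\Gamma$ is the value in Lemma 4. ∎

### D. Proof of Theorem 3

Suppose first that $\max_iI_i\le\eta$. For $Q_i=P_i$, region (16) is the TIN rectangle. It is within $\eta/2$ per user of the interference-free rectangle, which proves the claim.

Otherwise $P_1,P_2>1/\eta$. Let $\varepsilon=4e\omega$, which we may assume is at most $\frac14$. Given a code with errors $m_i$, choose the power split
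$$m_i'=(1-2\varepsilon)m_i+\varepsilon\bar m_i\in[0,\bar m_i],\qquad J_i'=1-m_i'.$$
It satisfies
$$m_i'\ge(1-2\varepsilon)(m_i+\varepsilon\bar m_i),\qquad J_i'\ge(1-2\varepsilon)(J_i+\varepsilon).$$
We show that $\hat A_i,\hat T_i,\hat E_i$ exceed $A_i,T_i,E_i$, evaluated at $(m_1',m_2')$, by at most $O(\omega)$.

For $\hat A_i$, this follows from (19) and $\varepsilon P_i\ge e$.

For $\hat T_i$, by (19) it suffices to check that
$$\varepsilon(J_j+\varepsilon)\frac{P_i}{1+I_i}\ge e.$$
If $\max(I_1,I_2)\le1$, then $J_j\ge\frac12$ and $P_i/(1+I_i)\ge1/(2\eta)$. If $\max(I_1,I_2)>1$, then $P_i/(1+I_i)\ge1/(2\eta^2)$. The inequality holds in both cases.

For $\hat E_i$ with $\kappa_j\ge1$, use the second bound in (20) and $\varepsilon\kappa_j\ge e$. If $\kappa_j<1$, then $u=a_i+\kappa_j\le\omega$, and
$$m_i'+uJ_i'=u+(1-u)m_i'\ge(1-u)(1-2\varepsilon)(m_i+u).$$
The third bound in (20) then applies.

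By (18), the pair $(\hat A_1,\hat A_2)$ violates each constraint of (16) by at most $O(\omega)$. All right sides in (16) are nonnegative. Hence subtracting $C\omega$ from each rate and taking positive parts gives a point of (16). Let $n\to\infty$ along a subsequence on which $(m_1',m_2')$ converges. ∎

## 4. The Worst Interference and the Excess Rate

### A. Weak GICs for which time division is optimal

Time division with power control achieves the sum-rate $\frac12\log(1+P_1+P_2)$ for all cross-link gains. No interference can push the sum capacity below this value. The next theorem shows that some weak interference reaches it at every SNR. Define
$$\chi(x)=\log(1+x)-\frac x{1+x}.$$

**Theorem 4.** *Let $P_1,P_2>0$ and $P_s=P_1+P_2$. If $a_1,a_2\in(0,1)$ satisfy*
$$\chi(a_1P_s)+\chi(a_2P_s)=\chi(P_s),\tag{21}$$
*then $C_{\rm sum}=\frac12\log(1+P_1+P_2)$.*

*Proof.* We may center the inputs. Let $p_i\le P_i$ be their powers, and put
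$$X=\frac{X_i}{\sqrt{P_s}},\quad W=\frac{Y_i}{\sqrt{1+P_s}},\quad r=\frac1{1+P_s},\quad\tau=\frac1{1+a_iP_s},\quad t=\frac{1+a_jP_s}{1+P_s}.$$
Then (4) is exactly (21), and $r<\tau$ and $r<t<1$. The left side of (4) increases with $t$ for $t\ge r$, and it is smaller than the right side at $t=\tau$. Hence $t>\tau$.

In the notation of Theorem 1, $W$ is obtained from $X_r$ by adding an independent centered vector. Also, $X_\tau$ has the law of $S_i/\sqrt{1+a_iP_s}$. Inequality (5) therefore reads
$$2\hat E_i\le\log\frac{1+P_s}{1+a_iP_s}+\frac{1+p_i}{1+P_s}-\frac{1+a_ip_i}{1+a_iP_s}+\frac{a_jp_j}{1+a_jP_s}.$$
When we sum over $i$, the terms containing $a_ip_i$ cancel. Since $p_1+p_2\le P_s$,
$$2(\hat E_1+\hat E_2)\le\log(1+P_s)+\chi(P_s)-\chi(a_1P_s)-\chi(a_2P_s)=\log(1+P_s).$$
The converse follows from (18). ∎

### B. The excess rate of a symmetric GIC

For a weak symmetric GIC, the total rate at either corner point is $\frac12\log(1+(1+a)P)$ [2]. Here $\eta=\sqrt a$, and Theorem 2 becomes (3). Thus, for $a\le\eta_0^2$ and all $P>0$,
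$$\Delta(P,a)=\log\Big(1+\frac P{1+aP}\Big)-\tfrac12\log(1+P)+\ell(a^2P)-k(a^3P)+O(\sqrt a).\tag{22}$$

**Corollary 2.** *For a weak symmetric GIC, the following hold.*

1. *For every $P>0$, the equation $2\chi(2aP)=\chi(2P)$ has a unique root $a^*\in(0,1)$. This root minimizes $C_{\rm sum}$ over all gains, and*
$$\Delta(P,a^*)=\frac12\log\frac{1+2P}{1+(1+a^*)P}.$$
2. *For fixed $\alpha\in[0,1)$ and $P\to\infty$, we have $\Delta(P,P^{\alpha-1})=\delta(\alpha)\log P+c(\alpha)+o(1)$, where*
$$c(\alpha)=\begin{cases}1/e,&\alpha=\frac12,\\-\log2,&\alpha=0\text{ or }\frac23\le\alpha<1,\\0,&\text{otherwise.}\end{cases}$$
3. *(The valley.) As $P\to\infty$, the infimum of $\Delta$ over $0<a\le P^{-1/3}$ tends to half a bit. It is approached only when $a^2P\to e/2$.*
4. *(The peak.) As $P\to\infty$, the supremum of $\Delta$ over $P^{-1/2}\le a<1$ equals $\frac16\log P-\frac13\log\frac{27}4+o(1)$. It is approached only when $a^3P\to\frac12$.*

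*Proof.* Item 1 follows from Theorem 4, since $\chi$ increases strictly from $\chi(0)=0$. Item 2 follows by substitution in (22).

For item 3, put $\kappa=a^2P$, and note that $k(a^3P)\le\log2$ in the given range. By (22), $\Delta\to\infty$ if $\kappa\to0$ or $\kappa\to\infty$. On compact sets of positive $\kappa$, $\Delta$ converges uniformly to $\ell(\kappa)-\frac12\log\kappa$. This function has its unique minimum, $\frac12\log2$, at $\kappa=e/2$.

For item 4, the bound $\Delta\le\frac12\log\frac{1+P}{1+aP}$ of [1] excludes $a\ge P^{-1/4}$. If $1\le\kappa\le e$, then $\Delta=O(1)$. For the remaining gains, put $\xi=a^3P$. Then (22) gives
$$\Delta=\tfrac16\log P+\tfrac13\log\xi-k(\xi)+o(1).$$
The function $\frac13\log\xi-k(\xi)$ has its unique maximum, $-\frac13\log\frac{27}4$, at $\xi=\frac12$. ∎

**Example 1.** For $P=500$, the root is $a^*\approx0.0502$, and $\Delta(500,a^*)\approx0.464$ bit. The valley of the numerical upper bound in [1] lies near $a=0.050$, at about $0.58$ bit. In general, $a^*\to1/\sqrt2$ as $P\to0$, and $a^*\sim\sqrt{e/(2P)}$ as $P\to\infty$.

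**Remark 2.** Not all the constants in item 2 are new. The values $c(\alpha)=0$ follow from [2] and [3], and the value for $\frac23<\alpha<1$ is anticipated by the bounds in [10] and [11]. Theorem 2 adds the exact shape of both transitions, uniformity in the powers, and the asymmetric case.

## 5. Summary and Outlook

When both INRs are small relative to both SNRs, Gaussian HK coding with time-sharing achieves the sum capacity of a two-user GIC up to a vanishing error, and that capacity has the closed form (14). The whole region is also achieved up to a vanishing gap, provided that each $a_1a_2P_i$ tends to zero or infinity. At every SNR, time division is exactly optimal on the curve (21).

The following problems are not settled here.

1. When $a_1a_2P_i$ stays bounded away from zero and infinity, Theorem 2 determines the sum capacity, but Theorem 3 does not determine the rest of the boundary.
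2. For fixed cross-link gains, the error in (14) does not vanish as the powers grow. The case where an INR is comparable to an SNR needs further ideas.
3. Theorem 4 gives a sufficient condition for the optimality of time division. It does not describe all weak channels for which time division is optimal.

## References

[1] I. Sason, "On the corner points of the capacity region of a two-user Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1306.4934.

[2] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] R. Etkin, D. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

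[5] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] X. Shang, G. Kramer and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] I. Sason, "On achievable rate regions for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[9] M. H. M. Costa and C. Nair, "On the achievable rate sum for symmetric Gaussian interference channels," *Information Theory and Applications Workshop*, 2012.

[10] O. Mehanna, J. Marcos and N. Jindal, "On achievable rates of the two-user symmetric Gaussian interference channel," arXiv:1010.2437.

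[11] J. Nam, "On the high-SNR capacity of the Gaussian interference channel and new capacity bounds," arXiv:1506.03324.

[12] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778.

[13] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[14] N. Ghoussoub, Y.-H. Kim and T. Lim, "Structure of optimal martingale transport plans in general dimensions," *Ann. Probab.*, vol. 47, 2019.

[15] D. Cordero-Erausquin, M. Fradelizi and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

[16] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[17] N. J. Korevaar, "Convex solutions to nonlinear elliptic and parabolic boundary value problems," *Indiana Univ. Math. J.*, vol. 32, 1983.

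[18] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, vol. 44, 1991.

[19] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[20] R. Zamir and U. Erez, "A Gaussian input is not too bad," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[21] H.-F. Chong, M. Motani, H. K. Garg and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[22] R. Bustin, H. V. Poor and S. Shamai, "Optimal point-to-point codes in interference channels: An incremental I-MMSE approach," arXiv:1510.08213.
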